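\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Act}{\mathbb U}
\newcommand{\F}{\mathfrak F}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bW}{\mathbf W}
\DeclareMathOperator{\comp}{comp}

\title{Near Optimal Control of Interacting Particle Diffusions with Additive Noise:
Subexponential Algorithms and the Sharp Complexity Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of solving, to accuracy $\epsilon$, the centralized finite horizon
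control problem for $N$ interacting diffusions in $\R^d$ started from a common point.
The noise is additive and non-degenerate. The drift and the costs are bounded and
Lipschitz, are available through evaluations, and need not be convex.
(i) We give a randomized algorithm which computes the value and an $\epsilon$-optimal
sample-and-hold policy with $\exp(CN^{d/(d+2)}\log^4(N/\epsilon))$ operations. This is
subexponential in $N$ at every inverse polynomial accuracy.
(ii) If the drift and running cost also have Lipschitz gradients in the agent's own state,
we construct an $\epsilon$-accurate finite Markov decision process of log-size
$\epsilon^{-d/2}$ for $N\ge\epsilon^{-(d+2)/2}$, both up to logarithmic factors.
(iii) We prove a matching lower bound. For the class in (ii), the logarithm of the
randomized complexity is thus $\min\{N^{d/(d+2)},\epsilon^{-d/2}\}$ up to a power of
$\log(1/\epsilon)$, for every $N$ and for the McKean--Vlasov limit. At accuracies below a
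small multiple of $N^{-1/d}$, exponentially many evaluations in $N$ are needed if either
the algorithm or the dynamics is deterministic.
\end{abstract}

\tableofcontents

\section{Introduction}

Consider $N$ agents with states
\begin{equation}\label{dyn}
dX^i_t=b(X^i_t,\mu^N_t,U^i_t)\,dt+dW^i_t,\qquad
\mu^N_t=\frac1N\sum_{j=1}^N\delta_{X^j_t},
\end{equation}
and a planner who observes all of them and minimizes their average cost. The Bellman
equation of this problem lives in dimension $Nd$. A grid therefore needs a number of
points exponential in $N$. The usual remedy is to pass to the McKean--Vlasov limit, but
this introduces an error which decays slowly in $N$, and it leaves a problem on a space of
measures.

Pradhan and Y\"uksel \cite{PY} connect the particle problem, its limit, their
discrete-time versions and finite quantized models. Building on \cite{SSY,SYL}, they
obtain asymptotically optimal policies for many agents from a finite model, under
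non-degenerate noise. This part of their theory is qualitative. It does not say how large
the finite model must be, nor what can be done when $N$ is too small for the limit to have
the required accuracy. We answer both questions for additive noise.

With finitely many local states, the histogram of the population is a sufficient statistic
taking polynomially many values in $N$ \cite{AM}. Quantizations of continuous state spaces
in discrete time are analyzed in \cite{BBK,SSY}, and time discretization in
\cite{RSTZ,LT}. Rates for the mean-field limit without convexity were obtained in
\cite{CDJS}. For Wasserstein-Lipschitz costs on the torus and $d\ge3$, Munoz \cite{Mu}
showed that the optimal rate is $N^{-1/d}$, so in general the limit cannot give higher
accuracy than this.

The worst case complexity of deterministic dynamic programming was found by Chow and
Tsitsiklis \cite{CT}. Randomization can remove its exponential dependence on the
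dimension, through random grids \cite{Ru}, sparse sampling \cite{KMN} or multilevel Picard
iteration \cite{HJK}. The bounds for these methods involve, respectively, a bound on
transition densities, the number of joint actions, and exponential functions of the
Lipschitz constant of the Hamiltonian. For \eqref{dyn} each of these is at least
exponential in $N$. We know of no earlier subexponential algorithm.

The contributions are as follows. The data are bounded and Lipschitz throughout
(Assumption~\ref{A1}).
\begin{itemize}
\item Theorems~\ref{Tsub} and \ref{Tpol} solve the centralized problem to accuracy
$\epsilon$ at cost $\exp(CN^{d/(d+2)}\log^4(N/\epsilon))$. Up to logarithms, the exponent
is $N^{1/3}$ on the line and $N^{1/2}$ in the plane. No mean-field approximation is made.
\item Theorem~\ref{Tfin} constructs a finite model on histograms, with time step $h$ and
mesh close to $\sqrt h$, whose error is $O(h)$ once $N$ exceeds $h^{-(d+2)/2}$ by a
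logarithmic factor. This requires Lipschitz gradients in the agent's own state
(Assumption~\ref{A2}), but no smoothness in the measure.
\item Theorem~\ref{Tlow} gives lower bounds for all algorithms, and Theorem~\ref{Tmain}
combines the results. Table~\ref{tab} summarizes them.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{ll}
\hline
Setting & Logarithm of the cost\\
\hline
$\epsilon\le N^{-2/(d+2)}$, Assumption~\ref{A1} & $N^{d/(d+2)}$, up to logarithmic factors\\
$\epsilon\ge N^{-2/(d+2)}$ or $N=\infty$, Assumptions~\ref{A1}, \ref{A2}
 & $\epsilon^{-d/2}$, up to logarithmic factors\\
Deterministic algorithms, $\epsilon\le C^{-1}N^{-1/d}$ & at least of order $N$\\
No noise, $\epsilon\le C^{-1}N^{-1/d}$ & at least of order $N$\\
\hline
\end{tabular}
\caption{Complexity results of the paper}\label{tab}
\end{table}

The exponent comes from balancing two quantities. Over a time $\tau$, the controls can
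change the law of the paths by relative entropy of order $N\tau$. Over the same time, the
noise makes the unlabelled configuration forget everything except its counts in about
$\tau^{-d/2}$ cells. The two agree at $\tau=N^{-2/(d+2)}$. To turn this into an algorithm,
we drive all configurations by common random numbers, under a non-anticipative coupling
which makes most of them coalesce exactly. A scenario tree of exponential size then
collapses into a much smaller graph.

The coupling uses reflection \cite{LR}, and the idea of coalescing all initial states
comes from exact sampling \cite{PW,MG}. Common random numbers for planning appear in
\cite{NJ}, and our short-horizon solver is a Picard scheme of the kind in \cite{BD}. The
finite model uses the convolution property of discrete Gaussians \cite{Pe} and the
forward--backward martingale decomposition \cite{LZ}. The lower bounds follow the
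classical method of hiding a minimum \cite{NY}.

We do not treat state- or law-dependent diffusion matrices, or infinite horizons. The
algorithms are meant to identify exponents, and their constants are not practical.

\section{Optimal Control of Interacting Particle and McKean--Vlasov Diffusions}

Let $\Act=[-1,1]^{d_U}$ with $d_U\ge d$. The upper bounds use only that $\Act$ has
explicit nets of polynomial size. In \eqref{dyn}, $\bW=(W^1,\dots,W^N)$ is a standard
Brownian motion. A constant invertible diffusion matrix reduces to this case by a linear
change of variables. Admissible controls take values in the probability measures on
$\Act$, and are progressively measurable for some filtration in which $\bW$ is a Brownian
motion. Functions of the action are extended to such measures by integration.

\begin{assumption}\label{A1}
The drift $b(x,\mu,u)$, running cost $c(x,\mu,u)$ and terminal cost $c_T(x,\mu)$ are
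bounded by $C_0\ge1$, and are $C_0$-Lipschitz for the distance
$|x-x'|+W_1(\mu,\mu')+|u-u'|$.
\end{assumption}

\begin{assumption}\label{A2}
The gradients $\nabla_xb$ and $\nabla_xc$ exist and are $C_0$-Lipschitz in $x$.
\end{assumption}

\noindent\textbf{Finite Horizon Cost Criterion:} For $\bx\in(\R^d)^N$, let $\mu_\bx$ be its
empirical measure, and put $g(\bx)=\frac1N\sum_ic_T(x_i,\mu_\bx)$. Define
\[
V(t,\bx)=\inf_{\mathbf U}\E\Big[\int_t^T\frac1N\sum_ic(X^i_s,\mu^N_s,U^i_s)\,ds+g(\bX_T)
\,\Big|\,\bX_t=\bx\Big],\qquad V^N_T=V(0,\mathbf 0).
\]
The McKean--Vlasov value $V^\infty_T$ is defined likewise for one agent started at $0$,
with $\mu^N_t$ replaced by the law of $X_t$.

\medskip
\noindent\textbf{Computational Cost:} An algorithm knows $d,d_U,T,C_0$. It learns the model
only by evaluating $b,c,c_T$ at arguments with finitely supported $\mu$. Its cost is the
number of evaluations, real arithmetic operations (including comparisons and elementary
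functions), and draws of fair signs or standard Gaussians.

For $N\in\mathbb N\cup\{\infty\}$, let $\comp(N,\epsilon)\ge1$ be the least worst case cost of
an algorithm which, for every model satisfying Assumptions~\ref{A1} and \ref{A2}, returns
$V^N_T$ within $\epsilon$ with probability at least $2/3$.

Constants $C$ depend only on $d,d_U,T,C_0$ and may change between lines. We take
$\epsilon\le1/3$. In Sections~\ref{Sdisc} and \ref{Ssub} we write
\[
\Lambda=\log(N/\epsilon),\qquad K=N^{d/(d+2)},\qquad L=C_0\sqrt N,
\]
and call a quantity \emph{polynomial} if it is at most $e^{C\Lambda}$.

\section{Discrete-Time Approximate Model}\label{Sdisc}

Only Assumption~\ref{A1} is used in this section and the next. The Hamiltonian
\begin{equation}\label{ham}
f(\bx,p)=\sum_{i=1}^N\min_{u\in\Act}\Big\{b(x_i,\mu_\bx,u)\cdot p_i+\frac1Nc(x_i,\mu_\bx,u)\Big\}
\end{equation}
is $L$-Lipschitz in $p$ for the Euclidean norm. We use the classical facts that
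$V\in W^{1,2}_{q,\mathrm{loc}}$ for all $q<\infty$, that
$\partial_tV+\frac12\Delta V+f(\bx,\nabla V)=0$ almost everywhere, and that It\^o's formula
applies to $V$ along every controlled process \cite{Kr}.

\begin{lemma}\label{Lreg}
We have $|V|\le C$, $|\nabla_{x_i}V|\le C/N$, $|V(t,\bx)-V(s,\bx)|\le C|t-s|^{1/2}$, and
\begin{equation}\label{hold}
|\nabla V(t,\bx)-\nabla V(t,\by)|\le C(T-t)^{-1/4}|\bx-\by|^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Under the same control and noise, Gronwall's inequality gives
$\sum_i|X^i_s-\tilde X^i_s|\le C\sum_i|x_i-\tilde x_i|$. This proves the gradient bound, and
dynamic programming then gives the time modulus. In particular,
$\phi_s=f(\cdot,\nabla V(s,\cdot))$ is bounded by $C$.

Let $P_s$ be the heat semigroup, so that $V(t)=P_{T-t}g+\int_t^TP_{s-t}\phi_s\,ds$. In any
dimension, $|\nabla P_s\phi|\le s^{-1/2}\|\phi\|_\infty$ and
$\|\nabla^2P_s\phi\|_{\rm op}\le2s^{-1}\|\phi\|_\infty$. By interpolation, the $1/2$-H\"older
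constant of $\nabla P_s\phi$ is at most $Cs^{-3/4}\|\phi\|_\infty$. Similarly, that of
$P_s\nabla g$ is at most $Cs^{-1/4}$. Integrating gives \eqref{hold}.
\end{proof}

Let $h$ divide $T$, and let $f_h$ be \eqref{ham} with $\Act$ replaced by an $h$-net. For
$\xi$ uniform on $\{\pm1\}^{Nd}$, put
\begin{equation}\label{bell}
\mathcal B\psi(\bx)=\E\psi(\bx+\sqrt h\xi)
+hf_h\big(\bx,h^{-1/2}\E[\xi\,\psi(\bx+\sqrt h\xi)]\big).
\end{equation}
If $C_0N\sqrt{dh}\le1$, this is the Bellman operator of a controlled random walk. Under the
joint drift $\mathbf b$, the increment $\sqrt h\xi$ has probability
$2^{-Nd}(1+\sqrt h\,\mathbf b\cdot\xi)$. Hence $\mathcal B$ is nonexpansive in the supremum
norm. Define $v_{T/h}=g$ and $v_k=\mathcal Bv_{k+1}$.

\begin{lemma}\label{Lwalk}
If $h\le e^{-C\Lambda}$ with $C$ large enough, then
$\|v_k-V(kh,\cdot)\|_\infty\le\epsilon/4$ for all $k$.
\end{lemma}

\begin{proof}
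Let $w(t)=P_{\lambda^2}V(t)$ with $\lambda\le1$. By Lemma~\ref{Lreg}, $|w-V|\le C\lambda$ and
\[
|\partial_tw+\tfrac12\Delta w+f(\bx,\nabla w)|
=|f(\bx,\nabla w)-P_{\lambda^2}\phi_t|\le CN\lambda^{1/2}(T-t)^{-1/4}.
\]
The spatial derivatives of $w$ and of $\partial_tw$ up to order three are bounded by
$C(N/\lambda)^C$. Taylor's formula therefore gives
\[
\|\mathcal Bw(t+h)-w(t)\|_\infty
\le CN\lambda^{1/2}\int_t^{t+h}(T-s)^{-1/4}ds+Ch^{3/2}(N/\lambda)^C .
\]
Since $\mathcal B$ is nonexpansive, the total error is at most
$CN\lambda^{1/2}+Ch^{1/2}(N/\lambda)^C$. Choose first $\lambda$ and then $h$.
\end{proof}

\section{A Subexponential Algorithm for $N$-Particle Diffusions}\label{Ssub}

We solve \eqref{bell} approximately while visiting very few of its states. Fix $h$ as in
Lemma~\ref{Lwalk}, with $1/h$ a sufficiently large polynomial. Divide the time steps into
\emph{blocks} of $\ell$ steps, and the blocks into \emph{periods} of $m$ steps. We take
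$\ell$ even and $m$ a multiple of $\ell$, with
\begin{equation}\label{scales}
\frac1{8L^2}\le\ell h\le\frac1{4L^2},\qquad
\Lambda N^{-2/(d+2)}\le mh\le2\Lambda N^{-2/(d+2)}.
\end{equation}
The last block and period may be incomplete. There are at most $CN$ blocks in total, and
$m/\ell\le C\Lambda K$ in each period.

The \emph{box} is $[-R,R]^d$, where $R$ is a large multiple of $\sqrt\Lambda$. We stop the
walk, at no further cost, at the first period boundary at which a particle is outside the
box. Let $v^\circ_k$ be the resulting value. By Azuma's inequality,
\begin{equation}\label{kill}
|v_0^\circ(\bx)-v_0(\bx)|\le\epsilon/4\qquad\text{if }\max_i|x_i|\le R/2.
\end{equation}

\subsection{A non-anticipative coalescing coupling}

In this subsection positions are measured in units of $\sqrt h$. They lie in $(2\Z)^d$ at
period boundaries. Let $w$ be the largest even integer not exceeding $\sqrt m/(5d)$.
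The \emph{cells} are the cubes $q+[0,w)^d$, $q\in w\Z^d$, which meet the box. By
\eqref{scales} their number is $n_c\le CK$. Let $A=\lceil\log_4N\rceil+1$.

An \emph{aged configuration} is a multiset of $N$ pairs (position, age), with ages in
$\{0,\dots,A\}$. A \emph{slot} is a triple $(a,q,j)$ of an age, a cell and a rank $j\le N$.
A \emph{noise array} assigns a vector in $\{\pm1\}^d$ to each slot and time step. Given an
array, an aged configuration in the box evolves over one period as follows.
\begin{enumerate}
\item List the particles of age $a$ in cell $q$ in lexicographic order, and place the
$j$-th in slot $(a,q,j)$.
\item Let $S_k$ be the sum of the first $k$ vectors of that slot. In each coordinate
separately, a particle started at $x$ follows $x-S_k$ until this equals $q+S_k$, and
follows $q+S_k$ afterwards.
\item Say that the slot \emph{succeeds} if every coordinate of $S$ reaches $w/2$ during
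the period. The new age is $0$ after a success, and $\min(a+1,A)$ otherwise.
\end{enumerate}
The meeting in step 2 occurs when the coordinate of $S$ hits the integer
$(x-q)/2\in[0,w/2)$. Thus a particle in a successful slot ends at $q+S_m$, wherever in the
cell it started. Moreover, whether a slot succeeds depends on the array alone.

Within a period, the \emph{state} $s$ records for each occupied slot the starting position
of its particle, the current value of $S$, and the running maxima of its coordinates.
Particles are numbered by a fixed order of the slots. At period boundaries the state is
the aged configuration. There are at most $e^{CN\Lambda}$ states.

Each coordinate of a particle's increment is a sign of its own slot, multiplied by a sign
determined by the current state. Therefore, under independent fair signs, the vector $\xi$
of particle increments is uniform on $\{\pm1\}^{Nd}$ given the past. The next state is a
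function of $(s,\xi)$.

For an array over one period, let $D_{a,q}$ be the maximum over $0\le j\le N$ of
\[
\#\{j'\le j:\ \text{slot }(a,q,j')\text{ fails}\}-j/4 .
\]
Call the array \emph{$D$-regular} if $\sum_{a,q}D_{a,q}\le D$.

\begin{lemma}\label{Lcoal}
\begin{itemize}
\item[(i)] An array of independent fair signs fails to be $D$-regular with probability at
most $12^{(A+1)n_c}e^{-D}$.
\item[(ii)] Fix $D$-regular arrays for $A$ consecutive periods. Consider all initial aged
configurations whose trajectories are in the box at the $A+1$ period boundaries. The final
aged configuration takes at most $\exp(C\Lambda(A^2n_c+D))$ values.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By the reflection principle, a simple random walk stays below $w/2$ for $m$ steps with
probability at most $w/(2\sqrt m)$. So slots fail independently, each with probability at
most $1/10$. Hence
\[
\E e^{D_{a,q}}\le\sum_{j\ge0}\Big[\Big(1+\frac{e-1}{10}\Big)e^{-1/4}\Big]^j\le12 .
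\]
The claim follows from independence and Markov's inequality.

(ii) Suppose $N'$ particles have age at least $a$ at the start of a period. They occupy
initial segments of the ranks, so at most $N'/4+D$ of them are in failing slots. For $a<A$,
these are exactly the particles with age at least $a+1$ at the end. After $A$ periods, at
most $4^{-A}N+4D/3\le1+2D$ particles therefore have age $A$. Their positions can be listed
in at most $e^{C\Lambda(1+D)}$ ways.

For each period, record the table of the numbers of particles of each age in each cell at
its start. There are at most $(N+1)^{A(A+1)n_c}$ sequences of tables. A table determines
which slots are occupied. It therefore determines the multiset of age $0$ particles at the
end of that period.

If $a+1<A$, the multiset of age $a+1$ particles at the end of a period is determined by the
multiset of age $a$ particles at its start, since slots are assigned within each age. By
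induction, the $A$ tables determine the final multisets of ages $0,\dots,A-1$.
\end{proof}

\subsection{Solving one block}

Consider a block from step $k_0$ to step $k_1$. Let $\psi$ be a function of the state at
$k_1$, with $|\psi|\le C_1:=C_0(T+1)+1$. Write $s'$ for the successor of $s$, and
$f_h(s,\cdot)$ for the Hamiltonian at the positions in $s$. Define $y_{k_1}=\psi$ and
\begin{equation}\label{bsde}
z_k(s)=h^{-1/2}\E[\xi\,y_{k+1}(s')],\qquad y_k(s)=\E y_{k+1}(s')+hf_h(s,z_k(s)).
\end{equation}
Like \eqref{bell}, this is a Bellman recursion. Thus $\psi\mapsto y_{k_0}$ is nonexpansive
in the supremum norm, and Bessel's inequality gives $|z_k|\le\bar z:=(C_1+C_0T)/\sqrt h$.
Since $v^\circ$ is symmetric in the particles, $\psi=v^\circ_{k_1}$ gives
$y_{k_0}=v^\circ_{k_0}$.

For a state $s$ at step $k$ and an array $\omega$ over the block, let $(s_j)_{j\ge k}$ be
the trajectory driven by $\omega$. Let $\xi_{k+1}(s,\omega)$ be its first vector of
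increments. For $\R^{Nd}$-valued functions $\zeta=(\zeta_j)$ of the state, put
\[
\Psi^\zeta_k(s,\omega)=\psi(s_{k_1})+h\sum_{j=k}^{k_1-1}f_h(s_j,\zeta_j(s_j)).
\]
Draw independent arrays $\omega^{n,i}$ for $1\le n\le J+1$ and $1\le i\le M$. \emph{The same
arrays are used for all states.} Let $\Pi$ be the projection on the ball of radius $\bar z$.
Set $\zeta^0=0$ and, for $n\le J$,
\begin{equation}\label{alg}
\zeta^n_k(s)=\Pi\Big(\frac1{M\sqrt h}\sum_{i=1}^M\xi_{k+1}(s,\omega^{n,i})\,
\Psi^{\zeta^{n-1}}_k(s,\omega^{n,i})\Big),\qquad
\hat y(s)=\frac1M\sum_{i=1}^M\Psi^{\zeta^J}_{k_0}(s,\omega^{J+1,i}).
\end{equation}

\begin{lemma}\label{Lblock}
Let $\eta\in(0,1)$ with $1/\eta$ polynomial. There are a polynomial $M$ and an integer
$J\le C\Lambda$ such that, for each fixed $\psi$ as above,
$\|\hat y-y_{k_0}\|_\infty\le3\eta$ with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
Define $(\Gamma\zeta)_k(s)=h^{-1/2}\E[\xi_{k+1}\Psi^\zeta_k(s,\omega)]$. By \eqref{bsde},
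$\Gamma z=z$ and $y_{k_0}(s)=\E\Psi^z_{k_0}(s,\omega)$.

Given the arrays of lower levels, each average in \eqref{alg} has independent, polynomially
bounded terms. There are at most $e^{CN\Lambda}$ states. By Hoeffding's inequality and a
union bound, a polynomial $M$ ensures that, with probability at least $1-\eta$, all the
averages are within $\eta$ of their conditional means. We work on this event.

Fix an initial state at $k_0$. Along a trajectory driven by fresh signs, with filtration
$(\mathcal G_k)$, put $\|\zeta\|^2=h\sum_k\E|\zeta_k(s_k)|^2$. Let
$\Delta=\Psi^\zeta_{k_0}-\Psi^z_{k_0}$. By the Cauchy--Schwarz inequality and
\eqref{scales},
\begin{equation}\label{contr}
\E\Delta^2\le L^2\ell h\,\|\zeta-z\|^2\le\tfrac14\|\zeta-z\|^2 .
\end{equation}
We also have $(\Gamma\zeta-z)_k(s_k)=h^{-1/2}\E[\xi_{k+1}\Delta\mid\mathcal G_k]$. Applying
Bessel's inequality to each martingale difference of $\Delta$ gives
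$\|\Gamma\zeta-z\|^2\le\E\Delta^2$. Since $\Pi$ is nonexpansive and fixes $z$,
\[
\|\zeta^n-z\|\le\tfrac12\|\zeta^{n-1}-z\|+\eta .
\]
With $J=\lceil\log_2(\bar z/\eta)\rceil$ we get $\|\zeta^J-z\|\le3\eta$. Now \eqref{contr}
yields $|\hat y-y_{k_0}|\le\eta+3\eta/2$.
\end{proof}

\subsection{Near optimality and computational cost}

\begin{theorem}\label{Tsub}
Suppose Assumption~\ref{A1} holds, and let $R_0>0$. There is a randomized algorithm which,
given $t\in[0,T]$ and $\bx$ with $\max_i|x_i|\le R_0\sqrt\Lambda$, returns $V(t,\bx)$ within
$\epsilon$ with probability at least $1-\epsilon$. Its cost is at most
\begin{equation}\label{cost}
\exp\big(CN^{d/(d+2)}\log^4(N/\epsilon)\big),
\end{equation}
where $C$ may also depend on $R_0$.
\end{theorem}

\begin{proof}
Round $t$ to a multiple of $h$, and the positions to $2\sqrt h\,\Z^d$. By Lemma~\ref{Lreg}
this changes $V$ by at most $\epsilon/4$. Count the steps from the rounded time, and give
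all particles age $0$. By Lemma~\ref{Lwalk} and \eqref{kill}, it suffices to find
$v^\circ_0$ at this initial state within $\epsilon/4$.

\textbf{Step 1: Accuracy.} Draw the arrays of all blocks independently. Define functions
$\hat v_k$ of the state at block boundaries, backwards from the terminal cost. On each
block, $\hat v_{k_0}$ is the function $\hat y$ of \eqref{alg} with $\psi=\hat v_{k_1}$. At
stopped states it is zero.

The function $\hat v_{k_1}$ is independent of the arrays of the current block. So we may
apply Lemma~\ref{Lblock} conditionally, as long as
$\|\hat v_{k_1}-v^\circ_{k_1}\|_\infty\le1$. With conditional probability at least $1-\eta$,
nonexpansiveness of \eqref{bsde} gives
\[
\|\hat v_{k_0}-v^\circ_{k_0}\|_\infty\le\|\hat v_{k_1}-v^\circ_{k_1}\|_\infty+3\eta .
\]
There are at most $CN$ blocks. Taking $\eta$ to be a small multiple of $\epsilon/N$, the
final error is at most $\epsilon/4$ with probability at least $1-\epsilon/2$.

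\textbf{Step 2: Cost.} Evaluate $\hat v_0$ at the initial state by recursion. Store every
value $\hat v_k(s)$ and $\zeta^n_k(s)$ in a search tree, so that none is computed twice.
Apart from its recursive calls, each value has polynomial cost, because the minimization in
$f_h$ is done separately for each particle. It remains to count the states visited.

A \emph{splice} of a block is an array which follows some $\omega^{J+1,i}$ up to some step,
then some $\omega^{J,i'}$ up to a later step, and so on down to level $1$. Empty segments
are allowed. By \eqref{alg}, all calls made from a state at $k_0$ are at states on
trajectories driven by splices. The number of splices is at most
$(M(\ell+1))^{J+1}\le e^{C\Lambda^2}$.

A \emph{route} is a concatenation of splices, one for each block of a period. Each period
has at most
\[
B:=e^{C\Lambda^2m/\ell}\le e^{C\Lambda^3K}
\]
routes. For fixed indices and switching steps, a route is an array of independent fair
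signs. Take $D=C\Lambda^3K$ with $C$ large. By Lemma~\ref{Lcoal}(i) and a union bound, with
probability at least $1-\epsilon/2$ all routes of all complete periods are $D$-regular.

On this event, consider a state visited at a given step. It is determined by the route in
the current period and the aged configuration at the start of that period. Once the routes
of the preceding $A$ periods are fixed, Lemma~\ref{Lcoal}(ii) bounds the number of such
configurations, \emph{whatever the earlier routes were}. If fewer than $A$ periods have
elapsed, the routes determine the configuration. The number of states visited at each step
is therefore at most
\[
B^{A+1}\exp\big(C\Lambda(A^2n_c+D)\big)\le e^{C\Lambda^4K}.
\]
There are polynomially many steps. We halt the algorithm if it exceeds the resulting bound
\eqref{cost}.
\end{proof}

\begin{theorem}\label{Tpol}
Suppose Assumption~\ref{A1} holds. There is a randomized sample-and-hold feedback policy,
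with actions in $\Act$, whose expected cost from the origin is at most $V^N_T+\epsilon$. Its
total computational cost over $[0,T]$ is bounded by \eqref{cost}.
\end{theorem}

\begin{proof}
Let $1/\lambda$ be polynomial, and sample at times $t_k=k\lambda^4$. Use Theorem~\ref{Tsub}
with accuracy $\lambda^2$ to estimate $V(t_k,\cdot)$ at $\bX_{t_k}$ and at its $Nd$
coordinate shifts by $\lambda$. Let $p_k$ be the vector of difference quotients. Until
$t_{k+1}$, hold actions which attain the minimum in \eqref{ham} at $(\bX_{t_k},p_k)$ over a
$\lambda$-net. If some $|X^i_{t_k}|$ exceeds $R_0\sqrt\Lambda$, use any actions. For large
$R_0$ this last event changes the cost by at most $\epsilon/2$.

By It\^o's formula, the excess cost is $\E\int_0^Tr_t\,dt$. Here $r_t\in[0,C]$ is the amount
by which the chosen actions miss the minimum in \eqref{ham} at $(\bX_t,\nabla V(t,\bX_t))$.
The estimates at $t_k$ are all correct except with probability $CN\lambda^2$. In that case,
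for $t\in[t_k,t_{k+1})$, Lemma~\ref{Lreg} gives
\begin{align*}
r_t&\le2L|\nabla V(t,\bX_t)-p_k|+C|\bX_t-\bX_{t_k}|+C\lambda,\\
|\nabla V(t,\bX_t)-p_k|&\le C\sqrt N\Big(\lambda^{1/2}(T-t)^{-1/4}
+\frac{\lambda^2+|\bX_t-\bX_{t_k}|}{\lambda}\Big).
\end{align*}
Since $\E|\bX_t-\bX_{t_k}|\le C\sqrt N\lambda^2$, these terms contribute at most
$CN^2\lambda^{1/2}$. This is at most $\epsilon/2$ for a suitable $\lambda$. There are
polynomially many calls, and $\log(N/\lambda^2)\le C\Lambda$.
\end{proof}

\section{Finite Model Approximations for Large Populations}\label{Sfin}

When $N$ is much larger than $\epsilon^{-(d+2)/2}$, a different model is smaller. In this
section $h\le1/3$, $T=(n+\frac12)h$ for an integer $n$, and
\[
\Lambda=\log(N/h),\qquad \rho=\sqrt{h/\Lambda},\qquad \mathcal H=\Lambda^{d+1}h^{-d/2}.
\]
The box is again $[-R,R]^d$, with $R$ a large multiple of $\sqrt\Lambda$. Let $G_s$ be the
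centered Gaussian density with covariance $sI$. Let $\mathcal D_s(y)$ be the law on
$\rho\Z^d$ with weights proportional to $G_s(z-y)$.

\subsection{The finite model}

A \emph{histogram} $\nu$ is a multiset $\{z_1,\dots,z_N\}$ of points of $\rho\Z^d$ in the
box. There are at most $C\Lambda^dh^{-d/2}$ such points, and so at most $e^{C\mathcal H}$
histograms. For each $\nu$, draw once a \emph{representative}
\[
\hat\by(\nu)=\big(z_i+\sqrt{h/2}\,\zeta_i\big)_{i\le N},\qquad \hat\mu(\nu)=\mu_{\hat\by(\nu)},
\]
where the $\zeta_i$ are independent standard Gaussians.

The actions are mixtures of $d+2$ points of an $h$-net of $\Act$, with weights that are
multiples of $1/\lceil1/h\rceil$. By Carath\'eodory's theorem, at each $(x,\mu)$ they
approximate the vector $(b,c)$ of any relaxed action within $Ch$.

Initially all particles are at $0$. In a step starting from $\nu$, the particles move one at
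a time in lexicographic order. The controller, who sees the earlier moves, gives the
particle at $z$ an action $v$ and pays $hc(z,\hat\mu(\nu),v)/N$. The particle jumps according
to $\mathcal D_h(z+hb(z,\hat\mu(\nu),v))$, conditioned on the box. After $n$ steps the cost
$g(\hat\by(\nu))$ of the final histogram is paid.

A Markov state consists of the time, $\nu$, and the multiset of particles already moved.
Thus the model has at most $e^{C\mathcal H}$ states and actions. Backward induction gives
its value $V^{N,h}_T$ at cost $e^{C\mathcal H}$.

\subsection{Near optimality}

We first show that Lipschitz functions of the population vary much more slowly than a
single particle does.

\begin{lemma}\label{Lslow}
Let $\mathcal F$ be a finite family of $N^{-1/2}$-Lipschitz functions on $\R^{Nd}$. For any
admissible control started at the origin, and any $p$ non-overlapping intervals
$[s_j,s_j']\subset(0,T]$,
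\[
\sum_{j=1}^p\E\max_{F\in\mathcal F}|F(\bX_{s_j'})-F(\bX_{s_j})|
\le C\Big(1+\sqrt{p\log(2|\mathcal F|)/N}\Big).
\]
\end{lemma}

\begin{proof}
We may assume that each $F$ is smooth. Under Wiener measure $\mathbb Q$, the increments of
$\hat\bW_t=\bX_t-\int_0^t\bX_r\,dr/r$ form a Brownian motion for the backward filtration of
$\bX$. Averaging the forward and backward It\^o formulas gives
\[
2\big(F(\bX_{s'_j})-F(\bX_{s_j})\big)
=M^F_j+\hat M^F_j+\int_{s_j}^{s_j'}\nabla F(\bX_r)\cdot\frac{\bX_r}r\,dr .
\]
Here $M^F_j$ is the forward integral of $\nabla F$ against $\bX$, and $\hat M^F_j$ is its
backward integral against $\hat\bW$. Each has quadratic variation at most $(s_j'-s_j)/N$.
Successive conditioning gives, for $\lambda>0$,
\[
\E^{\mathbb Q}\exp\Big(\lambda\sum_j\max_F|M_j^F|\Big)\le(2|\mathcal F|)^pe^{\lambda^2T/(2N)}.
\]
Conditioning in reverse order gives the same bound for $\hat M$.

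The law of the controlled path has relative entropy at most $C_0^2NT/2$ with respect to
$\mathbb Q$. So the decomposition also holds under that law, and the entropy inequality
yields
\[
\E\sum_j\max_F|M^F_j|\le\frac{CN+p\log(2|\mathcal F|)}\lambda+\frac{\lambda T}{2N},
\]
and likewise for $\hat M$. Optimize over $\lambda$. The remaining terms contribute at most
$\int_0^T\E|\bX_r|\,dr/(r\sqrt N)\le C$.
\end{proof}

\begin{theorem}\label{Tfin}
Suppose Assumptions~\ref{A1} and \ref{A2} hold, and put $\theta=h+\sqrt{h\mathcal H/N}$.
With probability at least $1-h$ over the representatives,
\[
|V^{N,h}_T-V^N_T|\le C\theta ,
\]
and an optimal policy of the finite model induces an admissible control with cost at most
$V^N_T+C\theta$. In particular, the error is $O(h)$ if $N\ge\Lambda^{d+1}h^{-(d+2)/2}$.
\end{theorem}

\begin{proof}
We may assume that $h$ is small. Put $t_k=(k+\frac12)h$ and $I_k=[t_k,t_{k+1})$.

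\textbf{Step 1: The representatives.} Let $\mathcal F$ consist of $g$ and the components of
$\by\mapsto(b,c)(x,\mu_\by,u)$, for $(x,u)$ in an $h$-net of the product of the box and
$\Act$. These functions are symmetric and $CN^{-1/2}$-Lipschitz, and
$\log|\mathcal F|\le C\Lambda$.

Each $F(\hat\by(\nu))$ is subgaussian about its mean $\bar F(\nu)$, with variance parameter
$Ch/N$. Hence, with probability at least $1-h$,
\begin{equation}\label{rep}
|F(\hat\by(\nu))-\bar F(\nu)|\le C\theta\qquad\text{for all }F\in\mathcal F\text{ and all }\nu .
\end{equation}
Fix such representatives.

\textbf{Step 2: Interlacing the lattice chain with a Brownian motion.} Label the particles
and let $\bZ_0=\mathbf 0$. Given $\bZ_k$, with histogram $\nu_k$, put
$\hat\mu_k=\hat\mu(\nu_k)$ and $Y^i_k=Z^i_k+\sqrt{h/2}\,\zeta^i_k$, using fresh standard
Gaussians. In the order prescribed by the model, give each particle an action $v^i_k$ and
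draw
\[
Z^i_{k+1}\sim\mathcal D_{h/2}(Y^i_k+h\beta^i_k),\qquad\beta^i_k=b(Z^i_k,\hat\mu_k,v^i_k).
\]
Set $W^i_0=0$ and $W^i_{t_k}=Y^i_k-h\sum_{j<k}\beta^i_j$, and interpolate by independent
Brownian bridges. We allow $v^i_k$ to be any function of $\bZ_0,\dots,\bZ_k$, of the earlier
moves in step $k$, and of $\bW$ up to time $t_{k-1}$. Let $\F_t$ be generated by $\bW$ up to
time $t$ and by the $(\bZ_j,\bY_j)$ with $t_j\le t$.

For $s\ge h/4$, Poisson summation gives, uniformly in $y$,
\[
\rho^d\sum_{z\in\rho\Z^d}G_s(z-y)=1+O\big(e^{-\pi^2h/(2\rho^2)}\big)=1+O(\vartheta),
\qquad\vartheta=(h/N)^4 .
\]
Also $G_{h/2}*G_{h/2}=G_h$ and
$G_{h/2}(z-y)G_{h/2}(y'-z)=G_h(y'-y)G_{h/4}(z-\frac{y+y'}2)$. So the following hold up to
density ratios $1+O(\vartheta)$.
\begin{itemize}
\item[(a)] Given the information on which $v^i_k$ may depend, $Z^i_{k+1}$ has law
$\mathcal D_h(Z^i_k+h\beta^i_k)$.
\item[(b)] Given $\F_{t_k}$ and the pairs $(Z_{k+1},Y_{k+1})$ of the particles moved earlier,
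$W^i_{t_{k+1}}-W^i_{t_k}$ has density $G_h$.
\end{itemize}
The product of all these ratios is $1+O(N\vartheta/h)=1+O(h^3)$. The costs and drift
integrals compared below are bounded. We may therefore use (a) and (b) as exact, at an error
$O(h^3)$. By (a), $\bZ$ is then the chain of the finite model without the conditioning on
the box. By (b), $\bW$ is an $(\F_t)$-Brownian motion.

The drifts are bounded. For large $R$, the probability that any particle of $\bZ$, or of a
solution of \eqref{dyn}, leaves the box is thus at most $h$. We extend representatives and
policies arbitrarily outside the box, and ignore the conditioning, at a further error $O(h)$.

\textbf{Step 3: Transferring controls.} We make two constructions, indexed by a lag $a$.

\emph{Case $a=1$.} Choose the $v^i_k$ by an optimal policy of the finite model. They are
$\F_{t_{k+1}}$-measurable, so setting $U^i_t=v^i_k$ on $I_{k+1}$ gives an admissible control.

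\emph{Case $a=-2$.} Take an arbitrarily near optimal control which is a non-anticipative
function of $\bW$. One is given by the proof of Theorem~\ref{Tpol}, with exact values in
place of estimates. Let $v^i_k$ approximate the time average of $U^i$ over $I_{k-2}$. By (a)
this is a randomized, history dependent policy of the finite model, so its cost is at least
$V^{N,h}_T-O(h)$.

The few undefined initial actions are chosen arbitrarily. In both cases, for
$\phi\in\{b,c\}$ and all but boundedly many $j$,
\begin{equation}\label{link}
h\phi(Z^i_j,\hat\mu_j,v^i_j)=\int_{I_{j+a}}\phi(Z^i_j,\hat\mu_j,U^i_t)\,dt+O(h^2).
\end{equation}
Let $\bX$ solve \eqref{dyn} with this $\mathbf U$ and $\bW$. It suffices to show in both
cases that the two costs differ by at most $C\theta$.

\textbf{Step 4: Comparison.} Let $e_k=\frac1N\sum_i\E|X^i_{t_k}-Y^i_k|$. We claim that, for
$\phi\in\{b,c\}$ and $k\le n$,
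\begin{equation}\label{claim}
\frac1N\sum_i\E\Big|\int_0^{t_k}\phi(X^i_t,\mu^N_t,U^i_t)\,dt
-h\sum_{j<k}\phi(Z^i_j,\hat\mu_j,v^i_j)\Big|\le C\theta+Ch\sum_{j<k}e_j .
\end{equation}
Boundary terms contribute $O(h)$. By \eqref{link}, we must replace $(X^i_t,\mu^N_t)$ by
$(Z^i_j,\hat\mu_j)$ on each $I_{j+a}$.

Replacing the measure, at any point of the box and any action, changes $\phi$ by at most
$Ch+C\max_F|F(\bX_t)-F(\hat\by(\nu_j))|$. By \eqref{rep} and Gaussian concentration of $\bY_j$
given $\bZ_j$, the expectation of this is at most
\[
C\E\max_F|F(\bX_t)-F(\bX_{t_j})|+Ce_j+C\theta .
\]
Write $t=t_{j+a}+s$. For fixed $s\in[0,h)$, the intervals between $t_j$ and $t$ form two
non-overlapping families, according to the parity of $j$. By Lemma~\ref{Lslow}, the first
term, summed over $j$ and integrated over $s$, is at most
$Ch(1+\sqrt{\Lambda/(Nh)})\le C\theta$.

We replace the position with the measure held at $\hat\mu_j$ if $a=1$, and at $\mu^N_t$ if
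$a=-2$. Dropping the index $i$, we have
\[
X_t-Z_j=(X_{t_j}-Y_j)+\Delta_j(t)+O(h),\qquad\Delta_j(t)=W_t-W_{t_j}+Y_j-Z_j,
\]
and $\E|\Delta_j(t)|^2\le Ch$. By Assumption~\ref{A2}, the change in $\phi$ equals
\[
\Xi_j(t)\Delta_j(t)+O\big(|X_{t_j}-Y_j|+h+|\Delta_j(t)|^2\big).
\]
Here we take $\Xi_j(t)=\nabla_x\phi(Z_j,\hat\mu_j,v_j)$ if $a=1$, and
$\Xi_j(t)=\nabla_x\phi(X_t,\mu^N_t,U_t)$ if $a=-2$. The remainder is allowed in
\eqref{claim}.

The linear term is centered in both cases. If $a=1$, then $\Delta_j(t)$ has mean zero given
$\F_{t_{j-1}}$, $\bZ_j$ and the earlier moves of step $j$, and these determine $\Xi_j(t)$.
If $a=-2$, then $t<t_{j-1}$ and
\[
\Delta_j(t)=(W_t-W_{t_{j-1}})-(Z_j-Y_{j-1}-h\beta_{j-1}).
\]
This has mean zero given $\F_t$, by (b) and because $Y_j-Z_j$ is centered. The coefficient
$\Xi_j(t)$ is $\F_t$-measurable.

Thus $\chi_j=\int_{I_{j+a}}\Xi_j\Delta_j\,dt$ has mean zero given $\F_{t_{j-2}}$. It is
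$\F_{t_{j+2}}$-measurable, and $\E|\chi_j|^2\le Ch^3$. Terms whose indices differ by at least
four are orthogonal, so $\E|\sum_j\chi_j|\le Ch$. This proves \eqref{claim}.

For $\phi=b$ the left side of \eqref{claim} is $e_k$. Gronwall's inequality gives
$e_k\le C\theta$. Taking $\phi=c$ then compares the running costs. Finally, \eqref{rep} gives
$|\E g(\bX_T)-\E g(\hat\by(\nu_n))|\le Ce_n+C\theta$.
\end{proof}

\section{Lower Bounds and the Sharp Complexity Exponent}

For $N\in\mathbb N\cup\{\infty\}$, put $K(N,\epsilon)=\min\{N^{d/(d+2)},\epsilon^{-d/2}\}$.

\begin{theorem}\label{Tlow}
Consider the models satisfying Assumptions~\ref{A1} and \ref{A2}.
\begin{itemize}
\item[(i)] For all $N\le\infty$, we have $\log\comp(N,\epsilon)\ge C^{-1}K(N,\epsilon)-C$.
\item[(ii)] If $\epsilon\le C^{-1}N^{-1/d}$, a deterministic algorithm needs at least $e^N$
evaluations in the worst case to find $V^N_T$ within $\epsilon$.
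\item[(iii)] If $\epsilon\le C^{-1}N^{-1/d}$ and the noise is removed from \eqref{dyn}, a
randomized algorithm with success probability $2/3$ needs at least $e^{N/8}/3$ evaluations
in the worst case.
\end{itemize}
\end{theorem}

\begin{proof}
In (i) and (iii), take $b=(u_1,\dots,u_d)/\sqrt d$ and $c=0$. Suppose we have $P$ terminal
costs, each giving a value below $-2\epsilon$, which are non-zero on pairwise disjoint sets of
measures. Run an algorithm making $Q$ evaluations on the model with $c_T=0$. For one of the
$P$ costs, it evaluates in the corresponding set with probability at most $Q/P$. Off that
event its runs on the two models coincide. Success on both therefore requires $Q\ge P/3$.

We index the costs by a set $\mathcal C_n\subset\{\pm1\}^n$ of at least $e^{n/8}$ words with
pairwise Hamming distances at least $n/4$. Such a set exists by the Gilbert--Varshamov bound.

(i) Let $1/r$ be an integer. Divide $[0,1]^d$ into $n=r^{-d}$ cubes with corners $x_j$. Fix a
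non-zero, smooth, $1$-Lipschitz function $\varphi$ with integral zero and support in
$(0,1)^d$. Put $\varphi_j=\varphi((\cdot-x_j)/r)$ and
\[
\mathsf d(\mu,\nu)=r\sum_j\Big|\int\varphi_j\,d(\mu-\nu)\Big|\le W_1(\mu,\nu),\qquad
m_\sigma=G_T+\alpha r\sum_j\sigma_j\varphi_j\quad(\sigma\in\mathcal C_n).
\]
For a small constant $\alpha>0$, the ratio $m_\sigma/G_T$ is at least $1/2$ and has gradient
at most $1/(2\sqrt d)$. The Doob transform drift $\nabla\log P_{T-t}(m_\sigma/G_T)$ is then
admissible. When all agents use it, their terminal positions are independent with density
$m_\sigma$.

For distinct words, $\mathsf d(m_\sigma,m_{\sigma'})\ge2\alpha'r^2$, where
$\alpha'=\alpha\|\varphi\|_2^2/4$. Hence the $1$-Lipschitz terminal costs
\[
c_T^\sigma(\mu)=-\big(\alpha'r^2-\mathsf d(\mu,m_\sigma)\big)_+
\]
are non-zero on disjoint sets. Under the above control, a variance bound gives
\[
\E\,\mathsf d(\mu^N_T,m_\sigma)\le Cr^{1-d/2}N^{-1/2}\le\alpha'r^2/2
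\qquad\text{if }r\ge CN^{-1/(d+2)} .
\]
For $N=\infty$ this distance is zero. So the value is at most $-\alpha'r^2/2$, which is below
$-2\epsilon$ if $r\ge C\sqrt\epsilon$. The smallest $r$ satisfying both conditions has
$n\ge C^{-1}K(N,\epsilon)$. If there is no such $r\le1$, the claim is trivial.

(ii) Take $b=c=0$, so that $\mu^N_T$ is the empirical measure of a Gaussian sample. For a
fixed $\nu$, let $p=\PP(W_1(\mu^N_T,\nu)\le\alpha N^{-1/d})$. If two independent samples both
satisfy this inequality, at least half the points of the second are within
$4\alpha N^{-1/d}$ of the first sample. This neighborhood has Gaussian measure at most
$C\alpha^d$. Hence $p^2\le2^N(C\alpha^d)^{N/2}\le e^{-4N}$ for small $\alpha$.

Suppose that on $c_T=0$ the algorithm evaluates at the measures $\nu_1,\dots,\nu_Q$, with
$Q<e^N$. It returns the same answer on $c_T(\mu)=1\wedge\min_jW_1(\mu,\nu_j)$. The value of
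the latter model is at least $(1-e^{-N})\alpha N^{-1/d}>2\epsilon$, so one of the two answers
is wrong.

(iii) Choose $N$ pairs of reachable points, with all $2N$ points at mutual distances at least
$s$, where $s\le1$ is of order $N^{-1/d}$. A word $\sigma\in\mathcal C_N$ selects one point
from each pair, and so an empirical measure $\mu_\sigma$. These measures are reachable and
$s/4$-separated in $W_1$. Use $c^\sigma_T(\mu)=-(s/8-W_1(\mu,\mu_\sigma))_+$.
\end{proof}

To include $N=\infty$ in the upper bound, any algebraic rate for the mean-field limit is
enough. Such rates are known in related settings \cite{CDJS,Mu}. We give a short proof under
our hypotheses.

\begin{lemma}\label{Lmf}
Under Assumption~\ref{A1}, $|V^N_T-V^\infty_T|\le CN^{-1/(2d+5)}$.
\end{lemma}

\begin{proof}
Let $\eta=N^{-1/(2d+5)}$. Give the particles independent copies of a McKean--Vlasov control
and its noise. Gronwall's inequality and the bound $CN^{-1/(d+2)}$ on the expected $W_1$ error
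of an independent sample with bounded fourth moment \cite{FG} give
$V^N_T\le V^\infty_T+C\eta$.

Conversely, fix a particle control adapted to $\bW$. At each multiple of $\eta^2$, project the
positions on $[-1/\eta,1/\eta]^d$ and record their counts in cubes of side $\eta$. The record
$\mathsf R$ has entropy at most $C\eta^{-2d-2}\log(N+1)\le CN\eta^2$. It determines a flow
$\nu_t$ with $\E W_1(\mu^N_t,\nu_t)\le C\eta$. By convexity of $W_1$, the flow
$m_t=\E[\mu^N_t\mid\mathsf R]$ also satisfies $\E W_1(\mu^N_t,m_t)\le C\eta$.

Conditionally on $\mathsf R=r$, we can write $\bW=\tilde\bW+\int_0^\cdot\gamma_t\,dt$, where
$\tilde\bW$ is a Brownian motion and
$\E[\int_0^T|\gamma_t|^2dt\mid\mathsf R=r]=-2\log\PP(\mathsf R=r)$ \cite{Fo}. Let $I$ be an
independent uniform label, so that $X^I_t$ has conditional law $m_t$. Under the conditional
measure, use $(\tilde W^I,U^I)$ as noise and control in the McKean--Vlasov problem. By
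Gronwall's inequality, its cost differs from the conditional particle cost by at most
\[
C\,\E\Big[W_1(\mu^N_T,m_T)+\int_0^T\big(W_1(\mu^N_t,m_t)+|\gamma^I_t|\big)\,dt
\,\Big|\,\mathsf R=r\Big].
\]
The average of this over $r$ is at most $C\eta$. Hence $V^\infty_T\le V^N_T+C\eta$.
\end{proof}

\begin{theorem}\label{Tmain}
For the class of models satisfying Assumptions~\ref{A1} and \ref{A2}, all $d\ge1$, all
$N\in\mathbb N\cup\{\infty\}$ and all $\epsilon\le1/3$,
\[
C^{-1}\min\{N^{\frac d{d+2}},\epsilon^{-\frac d2}\}-C\ \le\ \log\comp(N,\epsilon)\ \le\
C\min\{N^{\frac d{d+2}},\epsilon^{-\frac d2}\}\,\log^{d+4}(1/\epsilon).
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{Tlow}(i). For the upper bound, Lemma~\ref{Lmf} lets us replace
$N$ by $\min\{N,\lceil(C/\epsilon)^{2d+5}\rceil\}$ at an error $\epsilon/2$. Choose $h$
comparable to a small multiple of $\epsilon$, so that
$\Lambda=\log(N/h)\le C\log(1/\epsilon)$.

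If $N\ge\Lambda^{d+1}h^{-(d+2)/2}$, use Theorem~\ref{Tfin}. In this range
$h^{-d/2}\le CK(N,\epsilon)$, so the logarithm of the cost is at most
$C\Lambda^{d+1}K(N,\epsilon)$. Otherwise $N^{d/(d+2)}\le C\Lambda^dK(N,\epsilon)$, and
Theorem~\ref{Tsub} with accuracy $\epsilon/2$ gives the bound.
\end{proof}

\section{Conclusion}

With additive non-degenerate noise and bounded Lipschitz data, the centralized control
problem for $N$ interacting diffusions can be solved to any inverse polynomial accuracy at a
cost subexponential in $N$. Both the noise and the randomization of the algorithm are
necessary for this. With Lipschitz gradients in the agent's own state, the complexity
exponent is determined for all $N$ and $\epsilon$, up to logarithmic factors. It stops growing
with the population at $N\approx\epsilon^{-(d+2)/2}$, and beyond that point a finite model on
histograms attains it.

We have not determined the logarithmic factors, nor whether Assumption~\ref{A2} is needed. Our
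coalescing coupling also does not apply when the diffusion matrix depends on the state or on
the empirical measure.

\end{document}
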